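# Optimal Mixing of Gibbs Sampling under a Spectral Bound for Sigmoid Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling is the original inference method for sigmoid belief networks, yet its mixing time has remained unknown for dense networks with the usual weight scaling. We study networks of depth $L$ whose weight matrix has operator norm at most $K$, with arbitrary biases, $n$ unobserved units and $k$ observed units. (1) For every $K$, the law of the network satisfies approximate tensorization of entropy with the width-independent constant $\exp((L-1)(K^2/32+3K))$, and the coefficient $1/32$ is sharp. (2) For fixed $K$ and $L$, the Gibbs sampler mixes on every posterior in $O(n\log n)+ne^{O(k)}$ steps. (3) Both terms are necessary once $K\ge10$ and $L\ge2$. (4) If $K\le1/11$, then $O(n\log n)$ steps suffice for any depth and any evidence. The last result holds for every distribution on the hypercube whose log-density has a small discrete Hessian, where the best bound we know of was $n^{1+c}$ with $c>0$.

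## 1 Introduction

A sigmoid belief network is a feedforward network of stochastic binary units (Neal, 1992). It is easy to simulate, but inference and learning require samples from the posterior given some observed units. The classical method is Gibbs sampling, which repeatedly redraws one unobserved unit given all the others (Pearl, 1987; Neal, 1992). Approximate inference in belief networks is NP-hard in general (Dagum and Luby, 1993), so a guarantee needs a condition on the weights.

**Motivation.** Classical conditions for rapid mixing add up the absolute values of the weights. For layers of width $m$ with independent $\mathcal N(0,1/m)$ weights, these sums grow like $\sqrt m$, although the operator norm stays near $2$. Recent theory replaces absolute sums by an operator norm (Eldan et al., 2022; Anari et al., 2024). It requires the norm to be small, and for general non-quadratic log-densities it loses a power of $n$ in the mixing time. To our knowledge, the following question has been open: when does an operator norm bound on a belief network imply mixing in the optimal $O(n\log n)$ steps?

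**Our focus.** We work with *approximate tensorization of entropy*, which bounds a relative entropy by a sum of single-unit conditional relative entropies. It implies optimal mixing, a Poincaré inequality and Gaussian concentration. All our bounds are worst-case over the weights, the biases and the observed values.

**Summary of this work.**

- **No temperature threshold without evidence.** Adding a layer of logistic units to any distribution multiplies its tensorization constant by at most $e^{K^2/32+3K}$. Networks of fixed depth therefore have a dimension-free constant for every $K$ (Sec. 4.2).
- **Dimension-free tensorization for smooth log-densities.** A discrete Hessian of norm $\beta\le1/5$ gives the constant $1/(1-3\beta)$. This replaces the bound $n^{O(\beta)}$ of Anari et al. (2024) (Sec. 4.3).
- **Mixing on posteriors.** The sampler mixes in $O(n\log n)+ne^{O(k)}$ steps for every fixed $K$ and $L$. For small $K$, the dependence on $k$ and $L$ disappears (Sec. 6).
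- **Matching examples.** The coefficient $1/32$ is optimal. For fixed $K\ge10$ and $L\ge2$, worst-case mixing is polynomial exactly when $k=O(\log n)$ (Sec. 7).

Appendix A collects standard facts, and Appendix B contains all proofs.

## 2 Background

### 2.1 Sigmoid Belief Networks

Let $\sigma(z)=1/(1+e^{-z})$ and $\mathrm{sp}(z)=\log(1+e^z)$. A network of depth $L$ has units $x_j\in\{0,1\}$ partitioned into $L$ ordered layers. The weight $W_{ji}$ can be nonzero only if $i$ lies in an earlier layer than $j$, so skip connections are allowed. The law of the network is

$$\mu(x)=\prod_j\exp\big(x_ja_j(x)-\mathrm{sp}(a_j(x))\big),\qquad a(x)=Wx+b.\tag{1}$$

Given the earlier layers, the units of a layer are independent with means $\sigma(a_j)$. *Evidence* fixes the values of $k$ units, in any layers. The *posterior* $\pi$ is the conditional law of the other $n$ units.

We write $\|\cdot\|$ for Euclidean and operator norms. Without skip connections, $\|W\|$ is the largest operator norm of a layer's weight matrix.

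### 2.2 Gibbs Sampling

For a function $F$ on $\{0,1\}^n$, let

$$D_iF(x)=F(x^{i\to1})-F(x^{i\to0}),\qquad DF=(D_iF)_i .$$

Let $\mu$ be a law with full support. Its *conditional log-odds* are $B_i=D_i\log\mu$, so that $\mu_i(x):=\mu(x_i=1\mid x_{-i})=\sigma(B_i(x))$. We write $\mu^F$ for the law proportional to $\mu e^F$, and put

$$\beta(\mu)=\max_x\big\|(D_iD_j\log\mu(x))_{i,j}\big\| .$$

The Gibbs kernel $P$ picks $i$ uniformly and redraws $x_i$ with mean $\mu_i(x)$. It is an average of orthogonal projections in $L^2(\mu)$, so its spectrum lies in $[0,1]$. The relaxation time $t_{\rm rel}$ is the inverse spectral gap. The mixing time $t_{\rm mix}$ is the number of steps needed to reach total variation distance $1/4$ from the worst initial state.

### 2.3 Approximate Tensorization of Entropy

Let $d(r\|p)$ be the relative entropy between Bernoulli laws with means $r$ and $p$. Define

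$$\mathcal E_\mu(\nu)=\sum_i\mathbb E_\nu\, d(\nu_i\|\mu_i)=\sum_i\big[\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu_{-i}\|\mu_{-i})\big],\tag{2}$$

where $\nu_{-i}$ is the marginal of $x_{-i}$. The *tensorization constant* $C(\mu)$ is the least $C$ such that

$$\mathrm{KL}(\nu\|\mu)\le C\,\mathcal E_\mu(\nu)\quad\text{for all }\nu .$$

By continuity, it suffices to consider $\nu$ with full support. Convexity of relative entropy gives

$$\mathrm{KL}(\nu P\|\mu)\le\mathrm{KL}(\nu\|\mu)-\mathcal E_\mu(\nu)/n.\tag{3}$$

Thus a bound on $C(\mu)$ yields geometric decay of entropy.

## 3 Tensorization as a Change of Measure Problem

To bound $C(\mu)$ from above, we need lower bounds on $\mathcal E_\mu(\nu)$. We obtain them by testing against shifted log-odds. For $g\in\mathbb R$, let

$$G_g(z)=\mathrm{sp}(z+g)-\mathrm{sp}(z),\qquad G_g'(z)=\sigma(z+g)-\sigma(z).$$

**Lemma 3.1.** Let $I$ be a set of coordinates. For $i\in I$, let $g_i$ be a function that does not depend on $x_i$, and put $F=\sum_{i\in I}G_{g_i}(B_i)$. Then

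$$\sum_{i\in I}\mathbb E_\nu\, d(\nu_i\|\mu_i)\ \ge\ \mathbb E_\nu\sum_{i\in I}g_ix_i-\mathbb E_\nu F .$$

Equality holds if $\nu_i=\sigma(B_i+g_i)$ for all $i\in I$.

The difficult term is $\mathbb E_\nu F$, because $\nu$ is arbitrary. We will replace $\nu$ by a reference law and pay for this in relative entropy. The standard tool is Herbst's argument.

**Lemma 3.2.** Suppose $C(\mu)\le C$. For every $F$,

$$\mathrm{KL}(\mu^F\|\mu)\le\frac C8\,\mathbb E_{\mu^F}\|DF\|^2 .$$

If $\|DF\|\le R$ everywhere, then $\log\mathbb E_\mu e^{\lambda(F-\mathbb E_\mu F)}\le CR^2\lambda^2/8$ for all real $\lambda$.

**Toy example.** Take two layers of width $m$ joined by an orthogonal matrix with entries $\pm1/\sqrt m$. The log-odds of a first-layer unit is an additive statistic $\sum_jW_{ji}y_j$ of the second layer $y$, plus a term that does not depend on $y$. One flip in $y$ moves all $m$ log-odds by $1/\sqrt m$. Adding these effects in absolute value uses a matrix of norm $\sqrt m$, and so loses a factor $m$ in $\|DF\|^2$. A dimension-free bound must retain the cancellations.

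## 4 Linearized Change of Measure

### 4.1 The Basic Estimate

We expand the effect of a flip to first order in the log-odds. The linear term keeps the signs of the weights. The remainder involves squared weights, whose row and column sums are bounded.

Let $B:\{0,1\}^m\to\mathbb R^n$ be any map whose discrete Jacobian $J(y)=(D_jB_i(y))_{i,j}$ satisfies $\|J(y)\|\le K$ for all $y$, where $K>0$. Fix $g\in\mathbb R^n$ and define

$$F=\sum_iG_{g_i}(B_i),\qquad U=\sum_iG_{g_i}'(B_i)^2,\qquad\gamma=e^K-1 .$$

**Lemma 4.1.** At every point, $\|DF\|\le\gamma\sqrt U$ and $\|DU\|\le4\gamma\sqrt U$.

The second inequality allows us to use the mean of $U$ in place of its maximum. This is why we need no bound on the biases.

**Proposition 4.2.** Let $\mu$ be a law on $\{0,1\}^m$ with $C(\mu)\le C$. For every $\nu$ and every $\delta\in(0,1/2]$,

$$\mathbb E_\nu F-\mathbb E_\mu F\le\delta\,\mathbb E_\mu U+\frac{C\gamma^2}{2\delta}\,\mathrm{KL}(\nu\|\mu).$$

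In both applications below, Pinsker's inequality bounds $\mathbb E_\mu U$ by the quantity being estimated. The first term can therefore be absorbed.

### 4.2 Tensorization for Belief Networks

**Theorem 4.3.** Let $x$ have any law $\mu$ with full support on $\{0,1\}^n$. Given $x$, let $y_1,\dots,y_m$ be independent bits with means $\sigma((Wx+b)_j)$, where $\|W\|\le K$. The joint law $\bar\mu$ of $(x,y)$ satisfies

$$C(\bar\mu)\le e^{K^2/32+3K}\,C(\mu).$$

**Corollary 4.4.** The law of a network of depth $L$ with $\|W\|\le K$, and every marginal of that law, has tensorization constant at most

$$C_{K,L}:=\exp\big((L-1)(K^2/32+3K)\big).$$

These laws therefore satisfy a dimension-free Poincaré inequality and the concentration bound of Lemma 3.2.

**Connections to masked prediction.** Let $\mu$ be the law of the visible units and $\nu$ the data distribution. Then $\mathcal E_\mu(\nu)$ is the total excess log-loss of predicting each coordinate from the others. By Corollary 4.4, this pseudolikelihood loss controls $\mathrm{KL}(\nu\|\mu)$ up to a width-independent factor, even under misspecification. The link between tensorization and pseudolikelihood is developed by Koehler et al. (2023).

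**Connections to deep belief networks.** Theorem 4.3 makes no structural assumption on $\mu$. A deep belief network (Hinton et al., 2006) thus inherits tensorization from its top Boltzmann machine.

### 4.3 Tensorization for Smooth Log-Densities

Conditioning destroys the layered structure, but it does not increase $\beta(\mu)$. The next theorem uses only this quantity.

**Theorem 4.5.** If $\mu$ has full support on $\{0,1\}^n$ and $\beta(\mu)\le\beta\le1/5$, then

$$C(\mu)\le\frac1{1-3\beta}.$$

## 5 Discussion on Prior Work

**Entrywise conditions.** Caputo et al. (2015) and Marton (2019) prove tensorization under weak dependence conditions of Dobrushin type. Kontorovich and Raginsky (2017) obtain concentration for directed models from nonnegative influence matrices. These conditions do not see cancellations between weights, and they degrade with the width in the toy example.

**Spectral conditions for Ising models.** Bauerschmidt and Bodineau (2019), Eldan et al. (2022) and Anari et al. (2022) treat quadratic log-densities of small spectral width. Recent extensions include optimal mixing for the Sherrington–Kirkpatrick model at inverse temperature below $1/2$ (Wang, 2026) and rapid mixing for positively weighted restricted Boltzmann machines (Feng et al., 2026). The terms $\mathrm{sp}(a_j)$ in (1) place belief networks outside the quadratic class.

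**General smooth log-densities.** The closest result is due to Anari et al. (2024). For $\beta(\mu)$ below an absolute constant, they prove $t_{\rm rel}=O(n)$ and $C(\mu)=O(n^{O(\beta(\mu))})$. They obtain a constant $C(\mu)$ for random mixed $p$-spin models. Theorem 4.5 gives a constant for every sufficiently smooth log-density. Theorem 4.3 has no smallness assumption.

**Mixtures.** Chen et al. (2021) prove dimension-free log-Sobolev inequalities for mixtures whose components have bounded pairwise $\chi^2$-divergence. A layer of a network is a mixture of product laws, but these divergences can be exponential in the width.

**Techniques that we use.** Linearizing a function of an additive statistic, to remove a factor that grows with the number of summands, is used for score function estimates by Tang (2021). Shekhovtsov et al. (2020) linearize single flips in binary networks. Lemma 4.1 uses such an expansion and bounds its remainder in Euclidean norm. Proposition 4.2 follows the exponential integrability method of Bobkov and Götze (1999).

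The proof of Theorem 4.5 conditions on one coordinate, as in Lu and Yau (1993). It closes with a continuity argument of the kind used for spectral gaps by Adhikari et al. (2024). Proposition 6.3 below is a quantitative discrete relative of the perturbation theory of Aida and Shigekawa (1994), and uses a weak Poincaré inequality (Röckner and Wang, 2001). Recursive majority is used as a slow observable on trees by Berger et al. (2005).

## 6 Convergence Analysis of the Gibbs Sampler

### 6.1 Algorithm and Assumption

The algorithm clamps the observed units and initializes the other $n$ units arbitrarily. At each step it chooses an unobserved unit $i$ uniformly and sets it to $1$ with probability

$$\sigma\Big(a_i(x)+\sum_j\big[W_{ji}x_j-D_i\,\mathrm{sp}(a_j(x))\big]\Big).$$

**Assumption 6.1.** The network has depth at most $L$, and $\|W\|\le K$.

### 6.2 Mixing Guarantee

We first check that the assumption controls the discrete Hessian.

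**Proposition 6.2.** Under Assumption 6.1, every posterior satisfies

$$\beta(\pi)\le2K+K^2/2+K^3/4+K^4/16 .$$

For large $K$, we instead treat the evidence as a tilt. The tilt has a bounded discrete gradient, although its oscillation can grow with $n$.

**Proposition 6.3.** Suppose $C(\mu)\le C$ and $\|D\Phi\|\le R$ everywhere. Let $\pi=\mu^\Phi$, and suppose $\beta(\pi)\le\beta$. The Gibbs sampler for $\pi$ satisfies

$$t_{\rm rel}=O\big(Cn\,e^{11CR^2}\big),\qquad t_{\rm mix}=O\big(Cn\log(2n(1+\beta))+Cn\,e^{11CR^2}\big),$$

with absolute implied constants.

**Theorem 6.4.** Under Assumption 6.1, consider any evidence on $k$ units, and let $c=11\,C_{K,L}(K+K^2/8)^2$. The following bounds hold with absolute implied constants.

(a) For every $K$,

$$t_{\rm rel}=O\big(C_{K,L}\,n\,e^{ck}\big),\qquad t_{\rm mix}=O\Big(C_{K,L}\,n\big[\log(2n(1+K))+e^{ck}\big]\Big).$$

(b) If $K\le1/11$, then $C(\pi)\le5/2$ and $t_{\rm mix}=O(n\log2n)$, for all $L$ and $k$.

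Neither part depends on the biases or on the probability of the evidence. Part (a) covers Gaussian weights of variance $s^2/m$ on layers of width $m$, for every fixed $s$, with high probability.

## 7 Matching Examples

With $W=0$ and $b=0$, the sampler is the lazy walk on the hypercube, which needs $\Omega(n\log n)$ steps. The next two examples address the other parameters.

**Depth and weight norm.** Broadcasting on a tree attains the exponent of Corollary 4.4.

**Proposition 7.1.** Let $K\ge15$ and $L\ge2$. For all sufficiently large $n$, some network satisfying Assumption 6.1, with no evidence, has

$$C(\mu)\ge\frac{t_{\rm rel}}n\ge\Big(\frac{e^{K^2/32}}{3K^4}\Big)^{L-1}.$$

**Amount of evidence.** Observations can create a bottleneck already at depth two.

**Proposition 7.2.** Let $k$ be a positive multiple of $4$, and let $n\ge k/2$. Some network of depth $2$ with $\|W\|<10$ has a posterior with $k$ observed and $n$ unobserved units for which $t_{\rm rel}\ge n2^k/k$.

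For fixed $K\ge10$ and $L\ge2$, and for $k\le2n$, the worst-case mixing time is therefore $\Theta(n\log n)+ne^{\Theta(k)}$.

## 8 Conclusion

An operator norm bound of any size gives a belief network of fixed depth a dimension-free tensorization constant. In such networks, superpolynomial mixing times require more than logarithmically many observations, and when the norm is small they do not occur at all.

Two quantitative questions are not settled here. The largest norm that guarantees optimal mixing under arbitrary evidence lies between $1/11$ and $10$. We also do not know the best dependence of the exponent $c$ in Theorem 6.4 on $K$ and $L$.

## Appendix A: Notation and Useful Inequalities

**Entropy inequalities.** We use the chain rule, convexity and data processing for relative entropy. We also use Pinsker's inequality $d(r\|p)\ge2(r-p)^2$ and the variational inequality

$$\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F.\tag{A1}$$

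Direct expansion and the bound $\mathrm{sp}''\le1/4$ give

$$d(r\|\sigma(z))=gr-G_g(z)+d(r\|\sigma(z+g)),\qquad d(\sigma(z+g)\|\sigma(z))\le g^2/8.\tag{A2}$$

Differentiating $s^{-1}\log\mathbb E_\mu e^{sF}$ gives Herbst's formula: for $\lambda>0$,

$$\frac1\lambda\log\mathbb E_\mu e^{\lambda F}-\mathbb E_\mu F=\int_0^\lambda\frac{\mathrm{KL}(\mu^{sF}\|\mu)}{s^2}\,ds.\tag{A3}$$

**Basic properties of $C(\mu)$.** Product laws have $C(\mu)=1$, by tensorization of entropy. Taking $\nu/\mu$ to depend on one coordinate shows that always $C(\mu)\ge1$.

If $e^{-t}\le\mu'/\mu\le e^t$, then $C(\mu')\le e^{2t}C(\mu)$. This is the perturbation argument of Holley and Stroock (1987). For $f=\nu/\mu$, relative entropy equals

$$\min_{c>0}\sum_x\mu(x)\big[f(x)\log(f(x)/c)-f(x)+c\big],$$

and $\mathcal E_\mu(\nu)$ is the sum of the same expressions over the edges of the cube. The brackets are nonnegative, so both quantities are monotone in $\mu$. Both are also homogeneous in $\mu$ and in $f$, which gives the claim. In particular, $C(\mu)$ is finite and continuous on laws with full support.

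**Dirichlet form.** Summing over the edges of the cube, let

$$\mathcal D_\mu(f)=\sum_i\mathbb E_\mu\mathrm{Var}_\mu(f\mid x_{-i})=\sum_{\{x,x'\}}\frac{\mu(x)\mu(x')}{\mu(x)+\mu(x')}\,(f(x)-f(x'))^2 .$$

Then $\mathcal D_\mu(f)=n\langle f,(I-P)f\rangle_\mu$. Expanding the tensorization inequality to second order around $\nu=\mu$ gives

$$\frac{t_{\rm rel}}n=\sup_f\frac{\mathrm{Var}_\mu f}{\mathcal D_\mu(f)}\le C(\mu).\tag{A4}$$

**Reversible chains** (Levin and Peres, 2017, Chapters 12–13). We have $t_{\rm mix}\ge(t_{\rm rel}-1)\log2$. We also use Cheeger's inequality. Suppose that, for every set $S$ of stationary mass at most $1/2$, a chain started from its stationary law conditioned on $S$ leaves $S$ in one step with probability at least $h$. Then its spectral gap is at least $h^2/2$.

**Squared entries.** If $\|J\|\le K$, the matrix $J\circ J=(J_{ij}^2)$ has row and column sums at most $K^2$. Hence

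$$\|J\circ J\|\le K^2.\tag{A5}$$

## Appendix B: Proofs

### B.1 Lemmas 3.1 and 3.2

For Lemma 3.1, apply the identity in (A2) with $r=\nu_i$, $z=B_i$ and $g=g_i$. Its last term is nonnegative, and vanishes in the stated equality case. Since $g_i$ does not depend on $x_i$, we have $\mathbb E_\nu g_i\nu_i=\mathbb E_\nu g_ix_i$. Summing over $i\in I$ proves the lemma.

For Lemma 3.2, the log-odds of $\mu^F$ are $B_i+D_iF$. The inequality in (A2) gives $\mathcal E_\mu(\mu^F)\le\frac18\mathbb E_{\mu^F}\|DF\|^2$, which proves the first claim. The second follows by applying (A3) to $\pm F$. ∎

### B.2 Lemma 4.1

Write $G=G_g$ and $\tau(z)=1-\sigma(z+g)-\sigma(z)$. Then

$$|G'|\le1,\qquad G''=\tau G',\qquad|\tau|\le1,\qquad-\tfrac12\le\tau'\le0 .$$

In particular, $|G'(z+t)|\le e^{|t|}|G'(z)|$. The function $V=(G')^2$ satisfies $V'=2\tau V$ and $V''=(4\tau^2+2\tau')V$. So both choices $\varphi=G$ and $\varphi=V/4$ satisfy $|\varphi'|\le|G'|$ and $|\varphi''|\le|G'|$.

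Put $c_K=(e^K-1-K)/K^2$. For $|t|\le K$, Taylor's formula gives

$$|\varphi(z+t)-\varphi(z)-t\varphi'(z)|\le(e^{|t|}-1-|t|)\,|G'(z)|\le c_K\,t^2\,|G'(z)| .$$

Let $\Psi=\sum_i\varphi_i(B_i)$, which is $F$ or $U/4$ according to the choice of $\varphi$. Flipping $y_j$ changes $B_i$ by $(1-2y_j)J_{ij}$, and $|J_{ij}|\le K$. Therefore

$$|D_j\Psi|\le\Big|\sum_iJ_{ij}\,\varphi_i'(B_i)\Big|+c_K\sum_iJ_{ij}^2\,|G_{g_i}'(B_i)| .$$

Take Euclidean norms over $j$ and use (A5). This gives $\|D\Psi\|\le(K+c_KK^2)\sqrt U=\gamma\sqrt U$. ∎

### B.3 Proposition 4.2

Let $\kappa=C\gamma^2/8$ and $\psi(t)=\log\mathbb E_\mu e^{tU}$. Lemmas 3.2 and 4.1 give $\mathrm{KL}(\mu^{tU}\|\mu)\le16\kappa t^2\psi'(t)$. By (A3),

$$\psi(t)/t\le\mathbb E_\mu U+16\kappa\,\psi(t).$$

At $t=1/(32\kappa)$, this reads $\psi(t)/t\le2\mathbb E_\mu U$. By (A1), every law $\rho$ then satisfies

$$\mathbb E_\rho U\le2\mathbb E_\mu U+32\kappa\,\mathrm{KL}(\rho\|\mu).$$

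Take $\rho=\mu^{sF}$, and write $h_s=\mathrm{KL}(\mu^{sF}\|\mu)$. Lemmas 3.2 and 4.1 give

$$h_s\le\kappa s^2\big(2\mathbb E_\mu U+32\kappa h_s\big).$$

For $0<s\le1/(8\kappa)$, it follows that $h_s\le4\kappa s^2\,\mathbb E_\mu U$. So for $0<\lambda\le1/(8\kappa)$, (A1) and (A3) yield

$$\mathbb E_\nu F-\mathbb E_\mu F\le4\kappa\lambda\,\mathbb E_\mu U+\mathrm{KL}(\nu\|\mu)/\lambda .$$

Choose $\lambda=\delta/(4\kappa)$. ∎

### B.4 Theorem 4.3

By continuity, we may assume $K>0$. Let $Q_x$ be the product law of $y$ given $x$ under $\bar\mu$. Let $\bar\nu$ be a law of $(x,y)$ with full support, let $\nu$ be its $x$-marginal, and put $\nu'(x,y)=\nu(x)Q_x(y)$.

Split $\mathcal E_{\bar\mu}(\bar\nu)=\mathcal E_x+\mathcal E_y$ into the contributions of the two groups of coordinates. Since $C(Q_x)=1$,

$$A:=\mathbb E_\nu\,\mathrm{KL}\big(\bar\nu(\cdot\mid x)\,\|\,Q_x\big)\le\mathcal E_y .$$

The chain rule gives

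$$\mathrm{KL}(\bar\nu\|\bar\mu)=\mathrm{KL}(\nu\|\mu)+A\le C(\mu)\,\mathcal E_\mu(\nu)+\mathcal E_y.\tag{B1}$$

Let $B_i(x,y)$ be the conditional log-odds of $x_i$ under $\bar\mu$. It equals $\sum_jW_{ji}y_j$ plus a function of $x_{-i}$. Under $\nu'$ the log-odds are $B_i+g_i$, where $g_i=D_i\log(\nu/\mu)$ depends only on $x_{-i}$. Define

$$S=\sum_{i=1}^n\mathbb E_{\nu'}\,d\big(\sigma(B_i+g_i)\,\|\,\sigma(B_i)\big).$$

**Step 1: an upper bound on $S$.** Apply Lemma 3.1 to the $x$-coordinates of $\bar\nu$ and of $\nu'$. For $\nu'$ it is an equality. The two laws give the same mean to $\sum_ig_ix_i$, so

$$S-\mathcal E_x\le\mathbb E_{\bar\nu}F-\mathbb E_{\nu'}F,\qquad F=\sum_iG_{g_i}(B_i).$$

For fixed $x$, the shifts $g_i$ are constants, and $y\mapsto B(x,y)$ has Jacobian $W^\top$. Apply Proposition 4.2 with reference law $Q_x$ and average over $x\sim\nu$. Pinsker's inequality gives $\mathbb E_{\nu'}U\le S/2$. Hence

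$$(1-\delta/2)\,S\le\mathcal E_x+\frac{\gamma^2}{2\delta}\,A .$$

Choose $\delta=(1-e^{-K})/2$. Then $\gamma^2/(2\delta)=\gamma e^K$, and convexity gives $1-\delta/2=\frac34+\frac14e^{-K}\ge e^{-K/4}$. Thus

$$S\le e^{K/4}\big(\mathcal E_x+\gamma e^K\mathcal E_y\big).\tag{B2}$$

**Step 2: the two laws of the new layer overlap.** Fix $i$ and $x_{-i}$. Let $Q_0$ and $Q_1$ be the laws of $y$ for $x_i=0$ and $x_i=1$. Put

$$\Lambda=\log(Q_1/Q_0),\qquad\phi(u)=\log\sum_yQ_1(y)^uQ_0(y)^{1-u}.$$

The law $Q_u=e^{-\phi(u)}Q_1^uQ_0^{1-u}$ is a product, and $\Lambda$ equals $\sum_jW_{ji}y_j$ plus a constant. Therefore

$$\phi''(u)=\mathrm{Var}_{Q_u}\Lambda\le\tfrac14\sum_jW_{ji}^2\le K^2/4 .$$

Since $\phi(0)=\phi(1)=0$, we get $\phi(u)\ge-K^2u(1-u)/8\ge-K^2/32$ on $[0,1]$.

By Rolle's theorem, some $u\in(0,1)$ has $\mathbb E_{Q_u}\Lambda=\phi'(u)=0$. For this $u$, we have $\mathbb E_{Q_u}|\Lambda|\le K/2$. Jensen's inequality now gives

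$$\sum_y\min(Q_0,Q_1)\ge e^{\phi(u)}\,\mathbb E_{Q_u}e^{-|\Lambda|}\ge e^{-K^2/32-K/2}=:\alpha .$$

**Step 3: a lower bound on $S$.** Keep $i$ and $x_{-i}$ fixed. The conditional laws of $(x_i,y)$ under $\nu'$ and $\bar\mu$ have relative entropy $d(\nu_i\|\mu_i)$.

By Step 2, we can write $Q_z=\alpha Q_*+(1-\alpha)\widetilde Q_z$ for $z=0,1$, with probability laws $Q_*$ and $\widetilde Q_z$. By convexity and data processing, the relative entropy of the two $y$-marginals is at most $(1-\alpha)\,d(\nu_i\|\mu_i)$. The chain rule therefore leaves at least $\alpha\,d(\nu_i\|\mu_i)$ for the conditional laws of $x_i$ given $y$. Averaging over $x_{-i}$ and summing over $i$ gives

$$S\ge\alpha\,\mathcal E_\mu(\nu).\tag{B3}$$

**Combining the steps.** By (B1)–(B3) and $C(\mu)\ge1$,

$$C(\bar\mu)\le C(\mu)\,\alpha^{-1}e^{K/4}(1+\gamma e^K).$$

Since $1+\gamma e^K\le e^{2K}$, the theorem follows. ∎

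### B.5 Corollary 4.4

The first layer is a product. The incoming weights of each later layer form a submatrix of $W$. Applying Theorem 4.3 a total of $L-1$ times proves the bound for the joint law $\mu$.

Let $\mu'$ be its marginal on a set $I$. Given a law $\nu'$ of $x_I$, put $\nu(x)=\nu'(x_I)\,\mu(x_{I^c}\mid x_I)$. Then $\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu'\|\mu')$. In (2), the terms with $i\notin I$ vanish. By data processing, each term with $i\in I$ is at most the corresponding term of $\mathcal E_{\mu'}(\nu')$. Hence $C(\mu')\le C(\mu)$. ∎

### B.6 Theorem 4.5

If $\beta=0$, then $\mu$ is a product, so assume $\beta>0$. Consider the finitely many laws obtained from $\mu$ by fixing the values of a proper, possibly empty, subset of the coordinates. Let $C_*$ be their largest tensorization constant. We first prove

$$C_*\le3\quad\Longrightarrow\quad C_*\le1/(1-3\beta).\tag{B4}$$

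Assume $C_*\le3$. Let $\rho$ attain the maximum, with $m$ free coordinates and log-odds $B_i$. The discrete Jacobian of $B$ is a principal submatrix of the discrete Hessian of $\log\mu$, so it has norm at most $\beta$.

Take $\nu$ with full support on these $m$ coordinates, and set

$$r_i=\mathbb E_\nu x_i,\qquad p_i=\mathbb E_\rho x_i,\qquad M=\sum_id(r_i\|p_i),\qquad g_i=\mathrm{logit}\,r_i-\mathrm{logit}\,p_i .$$

Define $F$ and $U$ from $B$ and $g$ as in Sec. 4.1, with $\gamma=e^\beta-1\le1.11\beta$.

**Step 1: reduction to a change of measure.** We have $G_{g_i}(B_i)=\log(1+(e^{g_i}-1)\rho_i)$ and $\mathbb E_\rho\rho_i=p_i$. By Jensen's inequality,

$$\mathbb E_\rho G_{g_i}(B_i)\le\log\big(1+(e^{g_i}-1)p_i\big)=g_ir_i-d(r_i\|p_i).$$

Lemma 3.1 then gives $M\le\mathcal E_\rho(\nu)+\mathbb E_\nu F-\mathbb E_\rho F$. Apply Proposition 4.2 with $C=3$ and $\delta=\gamma$, and use $\mathrm{KL}(\nu\|\rho)\le C_*\mathcal E_\rho(\nu)$. This gives

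$$M\le(1+1.5\gamma C_*)\,\mathcal E_\rho(\nu)+\gamma\,\mathbb E_\rho U.\tag{B5}$$

**Step 2: absorbing $\mathbb E_\rho U$.** Let $\Lambda_i=B_i-\mathrm{logit}\,p_i$. The map $p\mapsto\sigma(\mathrm{logit}\,p+\Lambda)$ has derivative $e^\Lambda/(1-p+pe^\Lambda)^2\le e^{|\Lambda|}$. Hence

$$|G_{g_i}'(B_i)|\le|r_i-p_i|\,e^{|\Lambda_i|}.$$

Put $\bar B_i=\mathbb E_\rho B_i$ and $v=3\beta^2/8\le0.015$. Since $\|DB_i\|\le\beta$, Lemma 3.2 gives $\mathbb E_\rho e^{\lambda(B_i-\bar B_i)}\le e^{v\lambda^2}$.

An increasing and a decreasing function of $B_i$ have nonpositive covariance. Therefore

$$p_i=\mathbb E_\rho\big[e^{B_i}\sigma(-B_i)\big]\le(1-p_i)\,\mathbb E_\rho e^{B_i}.$$

So $\mathrm{logit}\,p_i\le\bar B_i+v$. The same argument for $-B_i$ gives $\mathrm{logit}\,p_i\ge\bar B_i-v$.

It follows that $\mathbb E_\rho e^{2|\Lambda_i|}\le2e^{6v}\le2.2$. Pinsker's inequality gives $\mathbb E_\rho U\le1.1M$, and (B5) becomes

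$$M\le\frac{1+1.5\gamma C_*}{1-1.1\gamma}\,\mathcal E_\rho(\nu).\tag{B6}$$

**Step 3: conditioning on one coordinate.** For each $i$, the chain rule and the definition of $C_*$ give

$$\mathrm{KL}(\nu\|\rho)\le d(r_i\|p_i)+C_*\sum_{j\ne i}\mathbb E_\nu\, d(\nu_j\|\rho_j).$$

Summing over $i$ gives $m\,\mathrm{KL}(\nu\|\rho)\le M+(m-1)C_*\mathcal E_\rho(\nu)$. Insert (B6), divide by $\mathcal E_\rho(\nu)$, and take the supremum over $\nu\ne\rho$. Since $C(\rho)=C_*$,

$$mC_*\le\frac{1+1.5\gamma C_*}{1-1.1\gamma}+(m-1)C_* .$$

Thus $C_*\le1/(1-2.6\gamma)\le1/(1-3\beta)$, which proves (B4).

**Step 4: continuity.** For $s\in[0,1]$, let $C_*(s)$ be the corresponding maximum for the law proportional to $e^{s\log\mu}$. This law has discrete Hessian of norm at most $\beta$, so (B4) applies to it. Since $1/(1-3\beta)\le5/2$, the function $C_*(s)$ takes no value in $(5/2,3]$.

By Appendix A, $C_*(s)$ is continuous and $C_*(0)=1$. Hence $C_*(1)\le5/2$, and (B4) completes the proof. ∎

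### B.7 Proposition 6.2

Conditioning passes to a principal submatrix of the discrete Hessian, so it suffices to treat the joint law (1). Fix $x$. For $i\ne l$, we have $D_iD_l\log\mu=W_{il}+W_{li}-H_{il}$, where

$$H_{il}=\sum_jW_{ji}W_{jl}\int_0^1\!\!\int_0^1\sigma'\big(a_j+(s-x_i)W_{ji}+(t-x_l)W_{jl}\big)\,ds\,dt .$$

Use the same formula to define $H_{ii}$, which lies in $[0,K^2/4]$. The discrete Hessian has zero diagonal, so its norm is at most $2K+K^2/4+\|H\|$.

The logistic density has the Fourier representation

$$\sigma'(z)=\int e^{\mathrm i\omega z}\,\eta(d\omega),\qquad\eta(d\omega)=\frac{\omega\,d\omega}{2\sinh(\pi\omega)} .$$

The measure $\eta$ is positive, with mass $\sigma'(0)=1/4$ and second moment $-\sigma'''(0)=1/8$. Hence

$$H=\int A_\omega^\top\,\mathrm{diag}(e^{\mathrm i\omega a_j})\,A_\omega\,\eta(d\omega),\qquad(A_\omega)_{ji}=W_{ji}\int_0^1e^{\mathrm i\omega(s-x_i)W_{ji}}\,ds .$$

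We have $|(A_\omega)_{ji}-W_{ji}|\le|\omega|W_{ji}^2/2$, so (A5) gives $\|A_\omega\|\le K+|\omega|K^2/2$. By Minkowski's inequality in $L^2(\eta)$,

$$\|H\|\le\int\|A_\omega\|^2\,d\eta\le(K/2+K^2/4)^2 .$$

Expanding the square proves the claim. ∎

### B.8 Proposition 6.3

Let $v=CR^2/8$. Normalize $\Phi$ so that $\mathbb E_\mu e^\Phi=1$, that is, $\pi=\mu e^\Phi$. Jensen's inequality and Lemma 3.2 give $-v\le\mathbb E_\mu\Phi\le0$. Lemma 3.2 then gives

$$\mathbb E_\mu e^{-\Phi}\le e^{2v},\qquad\mathbb E_\mu e^{2\Phi}\le e^{4v},\qquad\mathbb E_\mu e^{-2\Phi}\le e^{6v}.\tag{B7}$$

Throughout this proof, $P$ is the Gibbs kernel of $\pi$.

**Step 1: entropy decays to a constant.** Write $d_1=d(r\|\sigma(z+g))$. By (A2) and Pinsker's inequality,

$$d(r\|\sigma(z))=d_1+g\big(r-\sigma(z+g)\big)+d\big(\sigma(z+g)\|\sigma(z)\big)\le2d_1+g^2/4 .$$

Taking $g=D_i\Phi$ gives $\mathcal E_\mu(\nu)\le2\mathcal E_\pi(\nu)+R^2/4$. By (A1) and (B7),

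$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\mu)-\mathbb E_\nu\Phi\le2\,\mathrm{KL}(\nu\|\mu)+2v\le4C\,\mathcal E_\pi(\nu)+6v .$$

Iterating (3) yields

$$\mathrm{KL}(\nu P^t\|\pi)\le6v+e^{-t/(4Cn)}\,\mathrm{KL}(\nu\|\pi).\tag{B8}$$

**Step 2: bounded functions equilibrate.** Let $f$ take values in $[0,1]$, and let $M>0$. Put

$$\chi=\min\{1,(\Phi+M+1)_+\},\qquad h=\chi f .$$

Along an edge $\{x,x'\}$,

$$|h(x)-h(x')|\le\min\{\chi(x),\chi(x')\}\,|f(x)-f(x')|+|\chi(x)-\chi(x')| .$$

If the first term is nonzero, then $\mu\le e^{M+1}\pi$ at both endpoints. If the second is nonzero, then one endpoint has $\Phi<-M$, and the weight of the edge in $\mathcal D_\mu$ is at most the mass of that endpoint. The second term is also at most $|\Phi(x)-\Phi(x')|$. Consequently,

$$\mathcal D_\mu(h)\le2e^{M+1}\mathcal D_\pi(f)+2R^2\,\mu(\Phi<-M).$$

On $\{|\Phi|\le M\}$ we have $h=f$ and $\pi\le e^M\mu$. Hence, by (A4),

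$$\mathrm{Var}_\pi f\le\mathbb E_\pi(f-\mathbb E_\mu h)^2\le e^MC\,\mathcal D_\mu(h)+\pi(|\Phi|>M).$$

Markov's inequality and (B7) give

$$\mu(\Phi<-M)\le e^{6v-2M},\qquad\pi(|\Phi|>M)\le(1+e^{4v})\,e^{-M}.$$

Since $2CR^2=16v\le16e^v$, we obtain

$$\mathrm{Var}_\pi f\le6Ce^{2M}\mathcal D_\pi(f)+18e^{7v-M}.$$

For $\epsilon\in(0,1]$, choose $e^M=18e^{7v}/\epsilon$, and put $A=2000\,Ce^{14v}$. Then $\mathrm{Var}_\pi f\le A\epsilon^{-2}\mathcal D_\pi(f)+\epsilon$.

Apply this to $P^tf$. The spectral theorem gives $\mathcal D_\pi(P^tf)\le n\max_{z\in[0,1]}z^{2t}(1-z)\le n/t$. Thus

$$\mathrm{Var}_\pi(P^tf)\le2\epsilon\qquad\text{whenever }t\ge An/\epsilon^3.\tag{B9}$$

**Step 3: the spectral gap.** Set

$$s_0=e^{-24v-4},\qquad\epsilon=s_0/32,\qquad T=\lceil An/\epsilon^3\rceil .$$

Then $T\ge4Cn$ and $T=O(Cne^{86v})$. Take a nonempty set $S$ with $s=\pi(S)\le1/2$. Let $\theta$ be the probability of being in $S$ after $T$ steps, starting from $\pi(\cdot\mid S)$.

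If $s\le s_0$, data processing and (B8) give

$$\theta\log(1/s)-\log2\le d(\theta\|s)\le6v+e^{-1}\log(1/s).$$

Hence $\theta\le e^{-1}+1/4\le3/4$.

If $s>s_0$, Cauchy–Schwarz and (B9) give

$$\theta\le s+\sqrt{\mathrm{Var}_\pi(P^T1_S)/s}\le3/4 .$$

By Cheeger's inequality, the spectral gap of $P^T$ is at least $1/32$. It is at most $T$ times the gap of $P$. So $t_{\rm rel}\le32T=O(Cne^{86v})$.

**Step 4: forgetting the initial state.** Let $B_i$ now denote the log-odds under $\pi$. Put $c_i=B_i(0)$, $z_i=1\{c_i>0\}$ and $\Delta=\beta n$. Then $|B_i-c_i|\le\Delta$ everywhere, so

$$-\log\pi(x_i\mid x_{-i})\le1+\Delta+|c_i|\,1\{x_i\ne z_i\}.$$

The right side depends only on $x_i$. By averaging the conditional probabilities, it also bounds $-\log\pi(x_i\mid x_1,\dots,x_{i-1})$.

After $\lceil n\log(20n)\rceil$ steps, every coordinate has been selected with probability at least $19/20$. Condition on this event, which depends only on the selected indices, and let $\nu$ be the resulting law. By considering the last update of coordinate $i$,

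$$\nu(x_i\ne z_i)\le\min\{1,e^{\Delta-|c_i|}\}.$$

Hence $|c_i|\,\nu(x_i\ne z_i)\le\Delta+1$, and

$$\mathrm{KL}(\nu\|\pi)\le\mathbb E_\nu[-\log\pi(x)]\le2n(\Delta+1).$$

By (B8), a further $O(Cn\log(2n(1+\beta)))$ steps produce a law $\nu'$ with $\mathrm{KL}(\nu'\|\pi)\le6v+1$.

**Step 5: total variation.** Let $f=\nu'/\pi$, $N=120v+40$ and $f_1=\min\{f,e^N\}$. Since $f\log f\ge-1/e$, we have $\mathbb E_{\nu'}(\log f)_+\le6v+2$. Therefore

$$\mathbb E_\pi(f-f_1)\le\nu'(f>e^N)\le1/20,\qquad\mathbb E_\pi f_1^2\le e^N .$$

It follows that

$$\|\nu'P^t-\pi\|_{\rm TV}\le\tfrac1{20}+\tfrac12e^{N/2-t/t_{\rm rel}} .$$

Take $t=\lceil(N/2+2)\,t_{\rm rel}\rceil=O(Cne^{87v})$. Adding the failure probability from Step 4, the total distance is at most $\frac1{10}+\frac12e^{-2}<\frac14$. Finally, $87v\le11CR^2$. ∎

### B.9 Theorem 6.4

For (a), let $\mathcal O$ be the set of observed units, with values $o_j$. Substitute these values in (1). The factors of the unobserved units define a network $\mu$ of depth at most $L$, with shifted biases and with weights forming a submatrix of $W$. By Corollary 4.4, $C(\mu)\le C_{K,L}$.

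The posterior is $\mu^\Phi$, where

$$\Phi=\sum_{j\in\mathcal O}\big[o_ja_j-\mathrm{sp}(a_j)\big].$$

Taylor's formula gives

$$|D_i\Phi|\le\Big|\sum_{j\in\mathcal O}W_{ji}\big(o_j-\sigma(a_j)\big)\Big|+\frac18\sum_{j\in\mathcal O}W_{ji}^2 .$$

By (A5), $\|D\Phi\|\le(K+K^2/8)\sqrt k$. Proposition 6.2 gives $1+\beta(\pi)\le(1+K)^4$. Now apply Proposition 6.3.

For (b), Proposition 6.2 gives $\beta(\pi)<1/5$ when $K\le1/11$. Theorem 4.5 gives $C(\pi)\le5/2$. Apply Proposition 6.3 with $\mu=\pi$ and $\Phi=0$. ∎

### B.10 Proposition 7.1

Let $m$ be the smallest odd integer with $m\ge K^4$, and let $w=K/\sqrt m$. Take a complete $m$-ary tree with $L$ levels. The root is a fair bit, and a child $j$ of $i$ has $a_j=w(x_i-1/2)$. The columns of $W$ have disjoint supports, so $\|W\|=K$. Add isolated units to reach $n$ units in total.

Use the spins $2x_i-1$. Each child has correlation $\theta=\tanh(w/4)$ with its parent. Label each leaf by its spin, and each internal vertex by the majority of its children's labels. Let $f\in\{\pm1\}$ be the label of the root. By symmetry, $\mathrm{Var}_\mu f=1$.

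Let $\varepsilon_h$ be the probability that a label at height $h$ differs from the spin at that vertex, so $\varepsilon_0=0$. By symmetry, this probability does not depend on the spin. Given a spin $+1$ at height $h$, the children's labels are independent with mean $\zeta=\theta(1-2\varepsilon_{h-1})$.

Suppose $\varepsilon_{h-1}\le K^{-2}$. Using $\tanh^2z\ge z^2(1-2z^2/3)$ and $w^2\le K^{-2}$,

$$\frac{(m-1)\zeta^2}2\ge\frac{K^2}{32}\Big(1-\frac1m\Big)\Big(1-\frac{w^2}{24}\Big)\Big(1-\frac4{K^2}\Big)\ge\frac{K^2}{32}-1 .$$

Chernoff's bound gives $\varepsilon_h\le(1-\zeta^2)^{m/2}$. The probability that $m-1$ specified children have tied labels is

$$\binom{m-1}{(m-1)/2}\Big(\frac{1-\zeta^2}4\Big)^{(m-1)/2}\le(1-\zeta^2)^{(m-1)/2}.$$

Both probabilities are at most $q=e^{1-K^2/32}$. For $K\ge15$ we have $q\le K^{-2}$, so by induction these bounds hold at every height.

Flipping a leaf changes $f$ only if, at each of its $L-1$ ancestors, the children off the path to that leaf are tied. Given the spins on the path, these events are independent. Since $f$ depends only on the leaves and has conditional variance at most $1$,

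$$\mathcal D_\mu(f)\le(mq)^{L-1}\le\big(3K^4e^{-K^2/32}\big)^{L-1}.$$

The claim follows from (A4). ∎

### B.11 Proposition 7.2

Let $m=k/2$, which is even. Take $n$ independent fair bits in the first layer, and let $\bar x$ be the mean of the first $m$. For each $j\le m$, add two second-layer units with pre-activation $7(x_j-\bar x)$. Observe one of them at $0$ and the other at $1$.

The nonzero block of $W$ consists of two stacked copies of $7$ times an orthogonal projection. Thus $\|W\|=7\sqrt2<10$.

The posterior weight of $(x_1,\dots,x_m)$ is $\prod_{j\le m}\sigma'(7(x_j-\bar x))$. It equals $4^{-m}$ at the zero vector, and is at most $e^{-3.5m}$ when $\bar x=1/2$. Therefore

$$\pi(\bar x=1/2)\le(8e^{-3.5})^m\le2^{-k}.$$

Let $f=\mathrm{sign}(\bar x-1/2)$, with $\mathrm{sign}(0)=0$. The posterior is invariant under flipping all bits, so $\mathrm{Var}_\pi f\ge1-2^{-k}\ge1/2$.

The function $f$ changes only along edges in the first $m$ directions that have an endpoint with $\bar x=1/2$, and there it changes by $1$. Hence $\mathcal D_\pi(f)\le m2^{-k}$. By (A4), $t_{\rm rel}\ge n2^k/k$. ∎
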